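\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
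\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Approximate $\ell_1$-Regularized EEG Source Localization\\ at a Cost Nearly Linear in Mesh Size and Recording Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse reconstructions from electroencephalograms (EEG) are expensive because a temporal penalty ties all time points into one nonsmooth problem. We show that, at fixed relative accuracy, this coupling costs only logarithmic factors. For the generalized elastic net of Solomon, Renaut and Chung, with $T$ time points and a spatial operator with $m$ rows, we reach $1+\varepsilon$ times the minimum in $O((\varepsilon^{-1}+\log\log T)\log T\log(mT))$ rounds. Each round consists of at most $4T$ independent convex problems of the size of one time point. The bound holds for every time-invariant lead field and spatial operator, all data and all regularization parameters. For graph total variation on a connected mesh with $n$ nodes and polynomially bounded weights, observed by $p$ electrodes, a randomized version needs $\widetilde O((m+np^2+p^4)T/\varepsilon)$ operations in real arithmetic, where the scales of the data and parameters enter only through logarithms. By contrast, the variable projected solver, started at zero, can need order $nT^2$ operations to come within a factor two. We also give a sequential version, which may revise earlier time points and keeps the whole reconstruction $(1+\varepsilon)$-optimal as data arrive.
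\end{abstract}

\section{Introduction}

An EEG records voltages $\bb_t\in\R^p$ at $p$ electrodes and at times $t=1,\dots,T$. Up to noise, these equal $\LL\x_t$, where $\LL\in\R^{p\times n}$ is the \emph{lead field matrix} and $\x_t$ holds the current densities at the $n$ nodes of a cortical mesh. \emph{Source localization} estimates $\X=[\x_1,\dots,\x_T]$ from $\B=[\bb_1,\dots,\bb_T]$. There are at most a few hundred electrodes, while $n$ and $T$ are as large as the solver permits.

Linear methods such as {\tt sLORETA} \cite{sloreta} apply one precomputed matrix to every time point, in $O(npT)$ operations, but they blur the sources. Solomon, Renaut and Chung \cite{src} instead penalize the total variation of each $\x_t$ on the mesh, together with the squared differences between consecutive time points. They minimize this \emph{generalized elastic net} by a variable projected augmented Lagrangian method ({\tt VPAL}) \cite{cr}, and they propose a windowed version, {\tt VPAL$_{\tt W}$}, for incoming data. Their evidence for scalability is experimental. Their convergence theorem gives no rate, and its application to the model requires $\LL$ to have full column rank, which excludes $p<n$. The question behind their work therefore remains: is the coupled problem substantially harder than $T$ separate ones?

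\medskip
\noindent\emph{Approaches and Challenges.} The usual $O(1/k)$ estimates for {\tt ADMM} and primal--dual methods \cite{hy,cp} involve Euclidean distances to a primal--dual solution, and give no relative accuracy uniformly in the size of the problem. Rates independent of the grid size are known for total variation denoising \cite{jllo}. Reweighted least squares gives relative accuracy with a number of linear solves that is polynomial in the number of edges \cite{cmmp}. Convex flow problems, which cover denoising, can be solved in almost linear time \cite{ckl}. A dense lead field, however, adds $pT$ coupling variables, and a cutting-plane method on these leads to a cost quadratic in $T$. For incoming data there are regret bounds and an online regularization theory \cite{jnv1,jnv2}, and there are competitive ratios under strong convexity \cite{glsw}, which fails here.

Without the $\ell_1$ term, a cosine transform in time would separate the problem exactly. That transform can distort the $\ell_1$ norm by a factor of order $\sqrt T$. A multilevel expansion in time distorts every term by only logarithmic factors, but it no longer separates the problem exactly. We remove the remaining distortion with an iteration whose speed depends on these factors and not on Euclidean condition numbers.

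\medskip
\noindent\emph{Contributions.} We introduce \emph{multilevel time decoupling} ({\tt MTD}). Throughout, accuracy means relative error $\varepsilon$ in the objective, and the operators do not vary in time.
\begin{enumerate}
\item For any lead field and any spatial operator with $m$ rows, the coupled problem reduces to $O((\varepsilon^{-1}+\log\log T)\log T\log(mT))$ rounds of at most $4T$ independent problems for one time point (Theorem~\ref{thm:rounds}). No rank condition or condition number appears.
\item For graph total variation on any connected mesh with polynomially bounded weights, the total operation count is nearly linear in both the mesh size and $T$, for fixed $p$ and $\varepsilon$ (Theorem~\ref{thm:work}). This version is randomized and is analyzed in real arithmetic.
\item A sequential version maintains this accuracy for the entire recording seen so far. It may revise the past, and it solves on average $\varepsilon^{-2}$ problems per time point, up to logarithms of $mT$ and of the growth of the optimal value (Theorem~\ref{thm:seq}).
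\end{enumerate}
To our knowledge, no nearly linear bound was known for this model. Proposition~\ref{prop:vpal} shows that {\tt VPAL} does not satisfy one.

Several ingredients come from elsewhere. The expansion in time is of the type used by Bramble, Pasciak and Xu \cite{bpx}. Preconditioning by a family of cuts is due to Sherman \cite{sh13}, as is the pairing of an entropy with a weighted quadratic dual regularizer \cite{sh17}; see also \cite{jt}. Our extrapolation step follows \cite{cp,mt}. What we add is a decomposition that controls all three terms of the model at once, and a form of Sherman's iteration that absorbs an arbitrarily ill-conditioned quadratic term with one decoupled solve per step.

\medskip
\noindent\emph{Structure.} Section~\ref{sec:background} fixes the problem. Section~\ref{sec:mtd} presents {\tt MTD} and its convergence analysis. Section~\ref{sec:scal} treats incoming data, the operation count and the comparison with {\tt VPAL}. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss limitations and open questions. The subproblems are derived in the appendix.

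\section{Background and Problem Setup}\label{sec:background}

For $\lambda,\mu>0$, the objective of \cite{src} is
\begin{equation}\label{eq:f}
f(\X)=\underbrace{\tfrac12\|\LL\X-\B\|_\fro^2+\tfrac{\lambda^2}{2}\|\X\D_1\|_\fro^2}_{q(\X)}+\mu\|\D_2\X\|_{1,1}.
\end{equation}
The columns of $\X\D_1$ are the differences $\x_t-\x_{t+1}$, and $\|\cdot\|_{1,1}$ sums the absolute values of all entries. In the EEG model, $\D_2\in\R^{m\times n}$ forms weighted differences across the $m$ edges of the mesh. Until Section~\ref{sec:work}, it may be any matrix. Asymptotic bounds are stated for $T\ge3$ and $0<\varepsilon\le1$.

Since $f$ is a coercive function of $(\LL\X,\X\D_1,\D_2\X)$, it has a minimizer $\X^*$, with value $f^*$. Put $\|\Z\|_Q^2=\|\LL\Z\|_\fro^2+\lambda^2\|\Z\D_1\|_\fro^2$. The function $f-\frac12\|\cdot-\X^*\|_Q^2$ is convex and has subgradient zero at $\X^*$. Hence, for every $\X$,
\begin{equation}\label{eq:growth}
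\|\X-\X^*\|_Q^2\le2(f(\X)-f^*),\qquad \mu\|\D_2(\X-\X^*)\|_{1,1}\le2f(\X),
\end{equation}
where the second bound is the triangle inequality. We seek $\X$ with $f(\X)\le(1+\varepsilon)f^*$. By \eqref{eq:growth}, this controls the errors in both the fitted voltages and the source increments.

A \emph{single-frame problem} is a problem of the form
\begin{equation}\label{eq:frame}
\min_{\h\in\R^n}\ \tfrac12\|\LL\h-\bd\|_2^2+\tfrac\gamma2\|\h-\bv\|_2^2+\sum_{e=1}^m\psi_e\big((\D_2\h)_e\big),\qquad\gamma\ge0.
\end{equation}
Each $\psi_e(s)$ is either $c|s|$ or the smooth convex function $c\,(s\arsinh(s/b)-\sqrt{s^2+b^2})+c's$, with $b,c>0$. The latter is a tilted hyperbolic entropy \cite{ghs}. A \emph{round} is a collection of single-frame problems that can be solved independently. We count exact solutions of these problems until Section~\ref{sec:work}, where we count individual operations.

\section{Multilevel Time Decoupling ({\tt MTD})}\label{sec:mtd}

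Section~\ref{sec:time} constructs the expansion in time and a rough initial reconstruction. Section~\ref{sec:alg} describes the iteration that refines it, and Section~\ref{sec:conv} proves convergence.

\subsection{A Multilevel Expansion in Time}\label{sec:time}

Fix an integer $\nu\ge2$ with $2^{\nu-1}\ge T$. Unless stated otherwise, $\nu=\lceil\log_2T\rceil+1$. Level $j\in\{0,\dots,\nu-2\}$ consists of those hat functions
\[
\phi_{j,k}(t)=\max\{0,\,1-2^{-j}|t-1-k2^j|\},\qquad k\in\mathbb Z,
\]
that do not vanish on all of $\{1,\dots,T\}$. We call $1+k2^j$ the knot of $\phi_{j,k}$. Level $\nu-1$ consists of the constant function $1$. We regard these functions as vectors $\phi_I\in\R^T$, indexed by $I\in\cI$. There are at most $2T+2\nu$ of them, and so at most $4T$ for the default $\nu$.

Each level sums to one at every time. A function on level $j+1$ can be written as $\phi_{I'}=\sum_Ir_{II'}\phi_I$, summed over level $j$, where $r_{II'}\ge0$ is its value at the knot of $\phi_I$. These weights satisfy $\sum_{I'}r_{II'}=1$. Define
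\[
\omega_I=\sum_t\phi_I(t),\qquad \bar\x_I=\frac{\X\phi_I}{\omega_I},\qquad
\bc_I(\X)=\bar\x_I-\sum_{I'}r_{II'}\bar\x_{I'},\qquad \gamma_I=\frac{4\lambda^2}{2^j}
\]
for $I$ on level $j$. On the top level, we instead take $\bc_I(\X)=\bar\x_I$ and $\gamma_I=0$. For a family of vectors $\HH=(\h_I)$, let $S(\HH)=\sum_I\h_I\phi_I^\top$. Both $S$ and $\bc$ commute with multiplication from the left by $\LL$ or $\D_2$.

\begin{lemma}\label{lem:time}
For matrices with any number of rows, $S(\bc(\X))=\X$, and
\begin{align*}
\|S(\HH)\|_{1,1}&\le\sum_I\omega_I\|\h_I\|_1, & \sum_I\omega_I\|\bc_I(\X)\|_1&\le2\nu\|\X\|_{1,1},\\
\|S(\HH)\|_\fro^2&\le\nu\sum_I\omega_I\|\h_I\|_2^2, & \sum_I\omega_I\|\bc_I(\X)\|_2^2&\le4\nu\|\X\|_\fro^2,\\
\lambda^2\|S(\HH)\D_1\|_\fro^2&\le\nu\sum_I\gamma_I\|\h_I\|_2^2, & \sum_I\gamma_I\|\bc_I(\X)\|_2^2&\le144\nu\lambda^2\|\X\D_1\|_\fro^2.
\end{align*}
\end{lemma}

\begin{proof}
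Let $\X^{(j)}$ be the sum of $\bar\x_I\phi_I^\top$ over level $j$, with $\X^{(\nu)}=0$. Level $j$ contributes $\X^{(j)}-\X^{(j+1)}$ to $S(\bc(\X))$, and $\X^{(0)}=\X$. This proves the identity.

For the left column, first consider one level, with spacing $s=2^j$. The first two bounds hold without the factor $\nu$, by Jensen's inequality. Between consecutive knots there are at most $s$ increments, each equal to $(\h_{j,k+1}-\h_{j,k})/s$. The squared increments therefore sum to at most $4s^{-1}\sum_k\|\h_{j,k}\|_2^2$, and they vanish on the top level. Summing the levels with the triangle and Cauchy--Schwarz inequalities gives the left column.

For the right column, let $N$ be a convex function. Jensen's inequality gives $\sum_I\omega_IN(\bar\x_I)\le\sum_tN(\x_t)$ on each level. Since $\sum_I\omega_Ir_{II'}=\omega_{I'}$, the same holds with $\sum_{I'}r_{II'}\bar\x_{I'}$ in place of $\bar\x_I$. The choices $N=\|\cdot\|_1$ and $N=\|\cdot\|_2^2$ give the first two bounds.

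Below the top level, $\bc_I(\X)$ is a difference of two averages of columns whose times lie at distance less than $3s$ from the knot of $\phi_I$. Thus $\|\bc_I(\X)\|_2^2$ is at most $6s$ times the sum of the squared increments in that window. Each increment lies in at most six windows on a level. Multiplying by $4\lambda^2/s$ and summing the levels gives the last bound.
\end{proof}

With $\|\h\|_I^2=\nu(\omega_I\|\LL\h\|_2^2+\gamma_I\|\h\|_2^2)$, the lemma gives
\begin{equation}\label{eq:equiv}
\|S(\HH)\|_Q^2\le\sum_I\|\h_I\|_I^2,\qquad \sum_I\|\bc_I(\X)\|_I^2\le144\nu^2\|\X\|_Q^2 .
\end{equation}
It also provides a starting point in one round.

\begin{lemma}\label{lem:init}
For each $I$, let $\h_I$ minimize
\[
\tfrac\nu2\big(\omega_I\|\LL\h-\bc_I(\B)\|_2^2+\gamma_I\|\h\|_2^2\big)+\mu\omega_I\|\D_2\h\|_1,
\]
and let $U$ be the sum of the minimal values. Then $f(S(\HH))\le U\le144\nu^2f^*$.
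\end{lemma}

\begin{proof}
We have $\LL S(\HH)-\B=S(\LL\HH-\bc(\B))$, so the left column of Lemma~\ref{lem:time} gives the first inequality. For the second, insert the candidates $\bc_I(\X^*)$ and use the right column.
\end{proof}

\subsection{{\tt MTD} with an Entropic Update}\label{sec:alg}

One \emph{stage} of {\tt MTD} starts from some $\X_0$ with $F=f(\X_0)>0$ and computes a correction. If $F=0$, we are already done. The correction is $\cS\z$, where $\cS$ is linear and $\z=(\bv,\ba)$ ranges over a polyhedron $\cZ$ on which $\ba\in\R^N$ is nonnegative. A matrix $\A$ maps $\ba$ to the scaled spatial differences of the correction. A seminorm $\|\cdot\|_M$, given by a positive semidefinite quadratic form, majorizes the curvature of $q$.

The basic choice is the \emph{edge representation}. Here $\bv=\HH$, the vector $\ba$ collects $\ba_I^+,\ba_I^-\in\R_+^m$ for all $I$, and
\begin{equation}\label{eq:edge}
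\begin{gathered}
\cZ=\{\z:\ \ba\ge0,\ \ \ba_I^+-\ba_I^-=\mu\omega_I\D_2\h_I\text{ for all }I\},\qquad \cS\z=S(\HH),\\
\A\ba=\vect\sum_I\frac{(\ba_I^+-\ba_I^-)\phi_I^\top}{\omega_I},\qquad \|\z\|_M^2=\sum_I\|\h_I\|_I^2 .
\end{gathered}
\end{equation}
A second choice appears in Section~\ref{sec:work}.

Algorithm~\ref{alg:mtd} states a stage. Absolute values, squares, square roots and quotients act entrywise, and
\[
\KL(\ba,\ba')=\sum_i\big(a_i\ln(a_i/a_i')-a_i+a_i'\big).
\]
The parameter $\kappa\ge1$ describes the quality of the representation and equals $1$ for \eqref{eq:edge}.

\begin{algorithm}[htb]
\caption{One stage of {\tt MTD}}\label{alg:mtd}
\begin{algorithmic}[1]
\State \textbf{input} $\X_0$, $K$, $\kappa$, representation $(\cZ,\cS,\A,\|\cdot\|_M)$
\State set $\Lambda=4\kappa\nu F$, \ $\z_0=(\mathbf0,\frac\Lambda N\one)$, \ $\s_0=\y_0=\y_{-1}=\mathbf0$
\For{$k=1,\dots,K$}
\State $\br_k=\A^\top(2\y_{k-1}-\y_{k-2})+\frac12|\A|^\top(\y_{k-1}^2-\y_{k-2}^2)$
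\State $\mathbf G_k=\nabla q(\X_0+\cS\z_{k-1})$
\State $\z_k\in\argmin_{\z\in\cZ}\ \ip{\mathbf G_k}{\cS\z}+\frac12\|\z-\z_{k-1}\|_M^2+\ip{\br_k}{\ba}+32\KL(\ba,\ba_{k-1})$\label{ln:prox}
\State $\s_k=\s_{k-1}+\mu\vect(\D_2(\X_0+\cS\z_k))$
\State $\y_k=\s_k/(|\A|\ba_k)$, with entries clipped to $[-1,1]$
\EndFor
\State \textbf{output} $\bar\X_K=\X_0+\frac1K\sum_{k=1}^K\cS\z_k$
\end{algorithmic}
\end{algorithm}

For \eqref{eq:edge}, line~\ref{ln:prox} is one round, with one single-frame problem for each $I$ (Appendix~\ref{app:frame}). The other lines need only products with $\LL$, $\LL^\top$ and $\D_2$ on $O(T)$ vectors, and $O((m+n)T\nu)$ further operations. The quadratic term in line~\ref{ln:prox} treats $\LL$ implicitly, which is why its conditioning plays no role.

\subsection{{\tt MTD} Convergence Analysis}\label{sec:conv}

We first analyze a stage for a general representation, and then apply the result to \eqref{eq:edge}.

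\medskip
\noindent\emph{Assumptions and Settings.} The first assumption says that the representation majorizes the problem. The second says that the exact correction has small coefficients.

\begin{assumption}\label{as:1}
For $\z\in\cZ$ we have $\mu\vect(\D_2\cS\z)=\A\ba$. The matrix $\A$ has no zero row, and its columns have $1$-norm at most one. For all $\z$ we have $\|\cS\z\|_Q\le\|\z\|_M$.
\end{assumption}

\begin{assumption}\label{as:2}
The point $\z_0$ lies in $\cZ$, and some $\z^*=(\bv^*,\ba^*)\in\cZ$ satisfies
\[
\X_0+\cS\z^*=\X^*,\qquad \ba^*\ge\ba_0,\qquad \|\ba^*-\ba_0\|_1\le\Lambda,\qquad \|\z^*-\z_0\|_M^2\le576\kappa^2\nu^2F.
\]
\end{assumption}

We allow inexact solves. Line~\ref{ln:prox} is solved to \emph{tolerance} $\zeta$ if $\z_k$ is an exact minimizer after a linear functional $\xi_k$, with $|\xi_k(\z)|\le\zeta\|\z\|_M$ for all $\z$, has been added to the objective.

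A minimizer exists, because the objective is constant along directions with $\ba=0$ and $\|\z\|_M=0$, and is coercive modulo those directions. Moreover, $\ba_k>0$, because the entropy has slope $-\infty$ at zero and $\ba_{k-1}>0$ is feasible. Thus the algorithm is well defined.

\begin{lemma}\label{lem:core}
Let Assumption~\ref{as:1} hold and let $\z_0\in\cZ$. For every $\z^*\in\cZ$ and $K\ge1$,
\begin{multline*}
K\big(f(\bar\X_K)-f(\X_0+\cS\z^*)\big)+\tfrac12\|\z_K-\z^*\|_M^2\\
\le\tfrac12\|\z_0-\z^*\|_M^2+32\KL(\ba^*,\ba_0)+\tfrac32\|\ba^*\|_1+\zeta\sum_{k=1}^K\|\z_k-\z^*\|_M .
\end{multline*}
\end{lemma}

\begin{proof}
Write $q(\z)$ for $q(\X_0+\cS\z)$, and put $\g(\z)=\mu\vect(\D_2(\X_0+\cS\z))$. In this proof only, set $\ba_{K+1}=\ba^*$. Define
\[
\w_k=|\A|\ba_k,\quad \bd_k=\A^\top(\y_k-\y_{k-1}),\quad \be_k=\tfrac12|\A|^\top(\y_k^2-\y_{k-1}^2),\quad
\boldsymbol\delta_k=|\sqrt{\ba_k}-\sqrt{\ba_{k-1}}|.
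\]
Unmarked sums run over $k=1,\dots,K$.

\emph{The primal step.} Let $\Delta_k=\frac12\|\z_k-\z^*\|_M^2+32\KL(\ba^*,\ba_k)$. The optimality condition for line~\ref{ln:prox} and the three-point identity for Bregman distances give
\begin{multline*}
\ip{\mathbf G_k}{\cS(\z_k-\z^*)}+\ip{\br_k}{\ba_k-\ba^*}\\
\le\Delta_{k-1}-\Delta_k-\tfrac12\|\z_k-\z_{k-1}\|_M^2-32\KL(\ba_k,\ba_{k-1})+\zeta\|\z_k-\z^*\|_M.
\end{multline*}
By convexity and Assumption~\ref{as:1},
\[
q(\z_k)-q(\z^*)\le\ip{\mathbf G_k}{\cS(\z_k-\z^*)}+\tfrac12\|\z_k-\z_{k-1}\|_M^2.
\]
Also, $\KL(\ba,\ba')\ge\|\sqrt\ba-\sqrt{\ba'}\|_2^2$, since $\ln x\ge2(1-x^{-1/2})$. Summing, we obtain
\begin{multline}\label{eq:primal}
\sum\big(q(\z_k)-q(\z^*)\big)+\sum\ip{\br_k}{\ba_k-\ba^*}+\tfrac12\|\z_K-\z^*\|_M^2\\
\le\Delta_0-32\sum_{k=1}^{K+1}\|\boldsymbol\delta_k\|_2^2+\zeta\sum\|\z_k-\z^*\|_M .
\end{multline}

\emph{The dual step.} The vector $\y_k$ maximizes $\ip{\s_k}{\y}-\frac12\ip{\w_k}{\y^2}$ over $\|\y\|_\infty\le1$. Call the maximum $\Psi_k$, so that $\Psi_0=0$. Strong concavity at step $k-1$, tested at $\y_k$, gives
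\[
\Psi_k-\Psi_{k-1}\le\ip{\y_k}{\g(\z_k)}-\tfrac12\ip{\w_k-\w_{k-1}}{\y_k^2}-\tfrac12\ip{\w_{k-1}}{(\y_k-\y_{k-1})^2}.
\]
We bound the three terms in turn. The first is at most $\|\g(\z^*)\|_1+\ip{\A^\top\y_k}{\ba_k-\ba^*}$. Summation by parts shows that the second terms add up to
\[
\sum\ip{\be_k}{\ba_{k-1}}-\tfrac12\ip{\w_K}{\y_K^2}\le\sum\ip{\be_k}{\ba_{k-1}-\ba^*}+\tfrac12\|\ba^*\|_1,
\]
because $\sum\be_k=\frac12|\A|^\top\y_K^2$ has entries at most $\frac12$. For the third, put $\bu_k=|\A|^\top|\y_k-\y_{k-1}|$. The column bound on $\A$ and the Cauchy--Schwarz inequality give $\ip{\ba_{k-1}}{\bu_k^2}\le\ip{\w_{k-1}}{(\y_k-\y_{k-1})^2}$.

Testing $\Psi_K$ with the signs of $\s_K$ yields
\[
\|\s_K\|_1\le\Psi_K+\tfrac12\|\ba_K\|_1\le\Psi_K+\|\ba^*\|_1+\|\boldsymbol\delta_{K+1}\|_2^2 .
\]
Finally, $\br_k=\A^\top\y_{k-1}+\bd_{k-1}+\be_{k-1}$, with $\bd_0=\be_0=0$. Shifting an index and using $\ba_{K+1}=\ba^*$, we find
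\begin{equation}\label{eq:dual}
\|\s_K\|_1-K\|\g(\z^*)\|_1\le\sum\ip{\br_k}{\ba_k-\ba^*}+\tfrac32\|\ba^*\|_1+\|\boldsymbol\delta_{K+1}\|_2^2+\sum E_k,
\end{equation}
where
\[
E_k=\ip{\bd_k}{\ba_k-\ba_{k+1}}+\ip{\be_k}{\ba_{k-1}-\ba_{k+1}}-\tfrac12\ip{\ba_{k-1}}{\bu_k^2}.
\]

\emph{The remainder.} Entrywise, $|\bd_k|,|\be_k|\le\bu_k\le2$. Fix a coordinate, and let $u,\rho,\delta,\delta'$ be the corresponding entries of $\bu_k,\sqrt{\ba_{k-1}},\boldsymbol\delta_k,\boldsymbol\delta_{k+1}$. In this coordinate, $|a_k-a_{k-1}|\le\delta(2\rho+\delta)$ and $|a_{k+1}-a_k|\le\delta'(2\rho+2\delta+\delta')$. Its contribution to $E_k$ is therefore at most
\begin{align*}
2u\rho(\delta+2\delta')+u(\delta^2+4\delta\delta'+2\delta'^2)-\tfrac12u^2\rho^2
&\le2(\delta+2\delta')^2+2(\delta^2+4\delta\delta'+2\delta'^2)\\
&\le12\delta^2+20\delta'^2 .
\end{align*}
Hence $\|\boldsymbol\delta_{K+1}\|_2^2+\sum E_k\le32\sum_{k=1}^{K+1}\|\boldsymbol\delta_k\|_2^2$. Add \eqref{eq:primal} and \eqref{eq:dual}. The claim follows because $\s_K=K\mu\vect(\D_2\bar\X_K)$ and $Kq(\bar\X_K)\le\sum q(\z_k)$.
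\end{proof}

\begin{theorem}\label{thm:stage}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and put $\vartheta=300\kappa\nu(\kappa\nu+\ln(2N))$. If line~\ref{ln:prox} is solved to tolerance $\zeta=\sqrt{\vartheta F}/(2K)$, then
\[
f(\bar\X_K)\le f^*+\frac{2\vartheta F}{K},\qquad \max_{0\le k\le K}\|\z_k-\z^*\|_M\le2\sqrt{\vartheta F}.
\]
Consequently, suppose that the assumptions hold in every stage and that the first stage starts with $F\le Rf^*$, for a known $R\ge2$. Then a total of $O(\vartheta(\varepsilon^{-1}+\log R))$ iterations gives $f(\X)\le(1+\varepsilon)f^*$.
\end{theorem}

\begin{proof}
Assumption~\ref{as:2} gives $\|\ba^*\|_1\le2\Lambda$ and $\KL(\ba^*,\ba_0)\le2\Lambda\ln(2N)$. The first three terms on the right in Lemma~\ref{lem:core} thus sum to at most
\[
\big(288\kappa^2\nu^2+256\kappa\nu\ln(2N)+12\kappa\nu\big)F\le\vartheta F.
\]
Let $d=\max_{0\le k\le K}\|\z_k-\z^*\|_M$. Apply the lemma to each $k\le K$ and use $f(\bar\X_k)\ge f^*$. This gives $\frac12d^2\le\vartheta F+\frac12d\sqrt{\vartheta F}$, so $d\le2\sqrt{\vartheta F}$. The last term in the lemma is then at most $\vartheta F$, which proves the first claim.

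A stage with $K=\lceil8\vartheta\rceil$ replaces $F$ by at most $f^*+F/4$. After $\lceil\log_4R\rceil$ such stages, $F\le3f^*$. One more stage, with $K=\lceil6\vartheta/\varepsilon\rceil$, finishes the proof.
\end{proof}

We now return to the generalized elastic net.

\begin{theorem}\label{thm:rounds}
For all $\LL$, $\D_2$, $\B$ and $\lambda,\mu>0$, {\tt MTD} computes $\X$ with $f(\X)\le(1+\varepsilon)f^*$ in
\[
O\big((\varepsilon^{-1}+\log\log T)\,\log T\,\log(mT)\big)
\]
rounds, each with at most $4T$ single-frame problems. The implied constant is absolute.
\end{theorem}

\begin{proof}
Use the representation \eqref{eq:edge}, with $\kappa=1$ and $N\le8mT$. The columns of $\A$ have $1$-norm one, and no row vanishes. Together with \eqref{eq:equiv}, this gives Assumption~\ref{as:1}.

Clearly $\z_0\in\cZ$. Let $\h_I^*=\bc_I(\X^*-\X_0)$. Obtain $\ba^*$ from $\ba_0$ by adding the positive and negative parts of $\mu\omega_I\D_2\h_I^*$ to the blocks $\ba_I^+$ and $\ba_I^-$. Lemma~\ref{lem:time}, \eqref{eq:equiv} and \eqref{eq:growth} give $\|\ba^*-\ba_0\|_1\le4\nu F$ and $\|\z^*-\z_0\|_M^2\le288\nu^2F$. Thus Assumption~\ref{as:2} holds. Start from the point in Lemma~\ref{lem:init}, and apply Theorem~\ref{thm:stage} with $R=144\nu^2$.
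\end{proof}

The iteration counts in this proof are explicit, so they also serve as a rigorous termination rule.

\section{Sequential Reconstruction and Scalability}\label{sec:scal}

Section~\ref{sec:seq} adapts {\tt MTD} to incoming data. Section~\ref{sec:work} bounds the total work on a mesh, and Section~\ref{sec:comp} compares it with the solvers of \cite{src}.

\subsection{A Sequential Approach}\label{sec:seq}

For an interval $W$ of time points, let $f_W$ be the objective \eqref{eq:f} formed on $W$ alone. Put $V(t)=\min f_{[1,t]}$ and $V(0)=0$. The function $V$ is nondecreasing, and
\begin{equation}\label{eq:split}
f_{[s+1,t]}(\X)\le f_{[1,t]}(\X)-V(s),\qquad 0\le s<t .
\end{equation}
We fix $\nu=\lceil\log_2T\rceil+1$ for the whole recording.

A \emph{restart} at time $t_0$ uses Theorem~\ref{thm:rounds} to compute $\X$ with $f_{[1,t_0]}(\X)\le(1+\varepsilon/24)V(t_0)$. We restart at time $1$, where this is a single-frame problem. When $\bb_t$ arrives and the last restart was at $t_0$, we proceed as follows.
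\begin{enumerate}
\item If $t>2t_0$, restart at $t$. Otherwise put $w=\min\{t_0,2^{\lceil\log_2(t-t_0)\rceil}\}$ and $W=[t_0-w+1,t]$.
\item Let $\X^W$ and $U$ be the reconstruction and the value from Lemma~\ref{lem:init} on $W$. Put $E=f_{[t_0-w+1,t_0]}(\X)$.
\item If $U+E>\frac\varepsilon{12}f_{[1,t_0]}(\X)$, restart at $t$. Otherwise extend $\X$ by
\begin{equation}\label{eq:reflect}
\x_{t_0+i}=\x^W_{t_0+i}+\big(\x_{t_0+1-i}-\x^W_{t_0+1-i}\big),\qquad 1\le i\le t-t_0 .
\end{equation}
\end{enumerate}
The matrix $\X^W$ is stored through its coefficients, and \eqref{eq:reflect} is evaluated on demand.

\begin{theorem}\label{thm:seq}
Let $\Gamma$ be the ratio of $V(T)$ to the smallest positive $V(t)$, with $\Gamma=1$ if $V(T)=0$. At every time $t\le T$, this procedure holds a reconstruction of time points $1,\dots,t$ with objective at most $(1+\varepsilon)V(t)$. It uses only $\bb_1,\dots,\bb_t$, and any column can be formed in $O(n\log T)$ operations. Over the recording it solves
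\[
O\big(T\,\varepsilon^{-2}\log^6(mT)\,\log(2\Gamma)\big)
\]
single-frame problems.
\end{theorem}

\begin{proof}
Note that $t-t_0\le w\le2(t-t_0)$. By \eqref{eq:reflect}, each new residual, spatial difference and time increment is a signed sum of at most three corresponding quantities of $\X^W$ and $\X$. In particular, $\x_{t_0+1}-\x_{t_0}=\x^W_{t_0+1}-\x^W_{t_0}$. No such quantity is used twice. The extension therefore adds at most $3(U+E)$ to the objective. If it is accepted, the objective is at most $(1+\varepsilon/4)(1+\varepsilon/24)V(t_0)\le(1+\varepsilon)V(t)$. Only $2\nu$ coefficients contribute to a column of $\X^W$.

Appending a time point to $W$ changes at most six problems on each level in Lemma~\ref{lem:init}. When $w$ changes, we rebuild all $O(w+\nu)$ problems. These updates total $O(T\nu)$ single-frame problems.

It remains to count restarts. Step 1 causes at most $\log_2T$ of them. For a restart caused by step 3, let $\Delta=V(t)-V(t_0-w)$, which is the sum of the increments of $V$ over $W$. Lemma~\ref{lem:init} and \eqref{eq:split} give $U\le144\nu^2\Delta$ and $E\le\Delta+\varepsilon V(t_0)/24$. Hence
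\begin{equation}\label{eq:charge}
\Delta>\frac{\varepsilon V(t_0)}{24(144\nu^2+1)}.
\end{equation}

A time $s$ lies in at most $1+\log_{3/2}T$ of the windows that cause restarts. Indeed, at most one has $t_0<s$. For each of the others, $t_0-s+1\le w\le2(t-t_0)$, so $t-s+1\ge\frac32(t_0-s+1)$.

Now consider the restarts from step 3 for which $V(t_0)$ and $V(t)$ lie in the same interval $[2^r,2^{r+1})$. The increments involved sum to less than $2^{r+1}$. By \eqref{eq:charge} and the overlap bound, there are $O(\nu^3/\varepsilon)$ such restarts. The positive values of $V$ meet $O(\log(2\Gamma))$ of these intervals, which also bounds the number of restarts that pass from one interval to another. By \eqref{eq:charge}, at most one has $V(t_0)=0$. There are thus $O(\varepsilon^{-1}\nu^3\log(2\Gamma))$ restarts, and Theorem~\ref{thm:rounds} bounds the cost of each.
\end{proof}

\subsection{Scalability on the Cortical Mesh}\label{sec:work}

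Now let $\D_2$ be the weighted difference operator of a connected simple graph on a node set $\cV$ of size $n\ge2$. We assume that the weights lie in $[1,n^c]$ for a fixed $c$, which includes the unweighted meshes of \cite{src}. The perimeter of a patch $P\subseteq\cV$ is $\per(P)=\|\D_2\one_P\|_1$.

We will replace edges by patches, so that line~\ref{ln:prox} reduces to problems in $p+1$ unknowns. The construction uses the following result of R\"acke, Shah and T\"aubig \cite{rst}, with the running time established by Peng \cite{peng}.

\begin{quote}
For a connected graph with $n$ nodes, $m$ edges and a polynomially bounded ratio of weights, a randomized algorithm using $m\polylog n$ operations returns, with high probability, a family of node sets with the following properties, for a known $\kappa_0=\polylog n$. Any two sets are nested or disjoint. Each node lies in at most $\kappa_0$ sets. If $\ip{\bd}{\one}=0$ and $|\ip{\bd}{\one_P}|\le\per(P)$ for every set $P$ of the family, then $|\ip{\bd}{\one_P}|\le\kappa_0\per(P)$ for every node set $P$.
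\end{quote}

Such a family controls total variation. Because of the temporal penalty, we need to control the $\ell_2$ norm with the same coefficients.

\begin{lemma}\label{lem:patch}
There is $\kappa=\polylog n$ such that, with high probability and in $m\polylog n$ operations, one can construct a family $\cP$ of nonempty patches with the following properties. It contains $\cV$, each node lies in at most $\kappa$ patches, and every $\h\in\R^n$ has an expansion $\h=\sum_{P\in\cP}\alpha_P\one_P$ with
\[
\sum_P\per(P)|\alpha_P|\le\kappa\|\D_2\h\|_1,\qquad \sum_P|P|\,\alpha_P^2\le\kappa\|\h\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\theta$ range over the $O(\log n)$ powers of two between $1/(2n)$ and the total edge weight. For each $\theta$, join a new node to all of $\cV$ by edges of weight $\theta$, and apply the quoted result. Replace each set that contains the new node by its complement, and discard empty and repeated sets. This gives a family $\cP_\theta$ of nested or disjoint subsets of $\cV$, with each node in at most $2\kappa_0$ of them. In the enlarged graph, $P\subseteq\cV$ has perimeter $\per_\theta(P)=\per(P)+\theta|P|$. Let $\cP$ be the union of these families and $\{\cV\}$.

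We first expand the indicator of a nonempty proper subset $O\subset\cV$. Choose $\theta$ with $\theta\le\per(O)/|O|<2\theta$. Any vector on $\cV$ can be balanced at the new node. The quoted result and linear programming duality therefore give
\[
\one_O=\sum_{P\in\cP_\theta}\sigma_P\one_P,\qquad \sum_P\per_\theta(P)|\sigma_P|\le\kappa_0\per_\theta(O).
\]
We may assume $|\sigma_P|\le1$. To see this, form the partial sums $\sum_{P'\supseteq P}\sigma_{P'}$. The coefficient $\sigma_P$ is the difference between the partial sum at $P$ and that at its parent, taken as zero if there is no parent. The value at a node is the partial sum at the smallest set containing it. Clipping all partial sums to $[0,1]$ preserves these values and increases no $|\sigma_P|$.

By the choice of $\theta$,
\begin{equation}\label{eq:set}
\sum_P\per(P)|\sigma_P|\le2\kappa_0\per(O),\qquad \sum_P|P|\,|\sigma_P|\le3\kappa_0|O|.
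\end{equation}
The trivial expansions of $O=\emptyset$ and $O=\cV$ also satisfy \eqref{eq:set}.

Now write $\h=\int_0^\infty(\one_{\{\h>s\}}-\one_{\{\h<-s\}})\,ds$. Expand both indicators, and call the resulting piecewise constant coefficients $\sigma_P(s)$, so that $|\sigma_P(s)|\le2$. Put $\alpha_P=\int_0^\infty\sigma_P(s)\,ds$. The perimeters of the level sets integrate to $\|\D_2\h\|_1$, which gives the first claim with constant $2\kappa_0$. For the second,
\[
\alpha_P^2\le2\int_0^\infty|\sigma_P(s)|\int_0^s|\sigma_P(s')|\,ds'\,ds\le4\int_0^\infty s\,|\sigma_P(s)|\,ds .
\]
By \eqref{eq:set},
\[
\sum_P|P|\alpha_P^2\le12\kappa_0\int_0^\infty s\,\#\{i:|h_i|>s\}\,ds=6\kappa_0\|\h\|_2^2.
\]
Taking $\kappa=O(\kappa_0\log n)$ completes the proof.
\end{proof}

Below, arithmetic is exact. A comparison, or an evaluation of a square root, $\exp$, $\ln$ or Lambert's function, counts as one operation. Let
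\[
\chi=2+\|\LL\|_\fro/\lambda+\|\LL\|_\fro\|\B\|_\fro/\mu,
\]
and let $\widetilde O$ hide a fixed power of $\log(npT\chi/\varepsilon)$.

\begin{theorem}\label{thm:work}
On any connected mesh with weights in $[1,n^c]$, and for all $\LL$, $\B$ and $\lambda,\mu>0$, {\tt MTD} computes with high probability a reconstruction with $f(\X)\le(1+\varepsilon)f^*$ in
\[
\widetilde O\big((m+np^2+p^4)\,T/\varepsilon\big)
\]
operations.
\end{theorem}

\begin{proof}
\emph{Representation.} For each $I$, introduce a free scalar $v_I$. For each $P\in\cP\setminus\{\cV\}$, introduce $a^\pm_{I,P}\in[0,2\Lambda]$, and put $\pi_{I,P}=\mu\omega_I\per(P)$. Define $\cS\z=S(\HH)$ and $\|\cdot\|_M$ by
\begin{equation}\label{eq:patchrep}
\begin{aligned}
\h_I&=v_I\one+\sum_P\frac{a_{I,P}^+-a_{I,P}^-}{\pi_{I,P}}\one_P,\\
\|\z\|_M^2&=\nu\sum_I\Big[\omega_I\|\LL\h_I\|_2^2+2\kappa\gamma_I\Big(nv_I^2+\sum_{P,\pm}|P|\Big(\frac{a_{I,P}^\pm}{\pi_{I,P}}\Big)^2\Big)\Big].
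\end{aligned}
\end{equation}
The columns of $\A$ are $\pm\mu\vect(\D_2\one_P\phi_I^\top)/\pi_{I,P}$, and they have $1$-norm one. No row vanishes, since the patches span $\R^n$. Each entry of $\h_I$ is a sum of at most $2\kappa$ terms. The Cauchy--Schwarz inequality and \eqref{eq:equiv} thus give Assumption~\ref{as:1}.

For Assumption~\ref{as:2}, expand $\bc_I(\X^*-\X_0)$ by Lemma~\ref{lem:patch}. Let $v_I^*$ be the coefficient of $\cV$. Add the positive and negative parts of the other coefficients, multiplied by $\pi_{I,P}$, to $\ba_0$. Since $\cS\z_0=0$, this represents $\X^*-\X_0$. Lemma~\ref{lem:time} and \eqref{eq:growth} give
\[
\|\ba^*-\ba_0\|_1\le4\kappa\nu F=\Lambda,\qquad \|\z^*-\z_0\|_M^2\le2\kappa^2\cdot288\nu^2F.
\]
In particular, $\ba^*\le2\Lambda$, so $\z^*$ is feasible.

\emph{Initialization.} Start from the best matrix whose entries are all equal. Every entry of $\X^*$ differs from $X^*_{11}$ by at most $f^*/\mu+\sqrt{2Tf^*}/\lambda$, as one sees by moving along the mesh at time $1$ and then forward in time. Comparing with the constant $X_{11}^*$, and using $f^*\le\frac12\|\B\|_\fro^2$, gives
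\[
F\le2f^*+\|\LL\|_\fro^2\,nT\big(2(f^*)^2/\mu^2+4Tf^*/\lambda^2\big)\le4nT^2\chi^2f^*.
\]
Since $N\le8\kappa nT$, Theorem~\ref{thm:stage} requires $\widetilde O(1/\varepsilon)$ iterations. The recursion $F\mapsto f^*+F/4$ also shows that every stage starts with $F\le\|\B\|_\fro^2$.

\emph{Work per iteration.} An edge leaves at most $2\kappa$ patches, and at most $2\nu$ functions $\phi_I$ are nonzero at a given time. Thus $\A$ has $O(\kappa\nu mT)$ nonzero entries, and everything except line~\ref{ln:prox} costs $\widetilde O((m+np)T)$. Line~\ref{ln:prox} separates over $I$. Appendix~\ref{app:inner} solves each part to the required tolerance in $\widetilde O(np^2+p^4)$ operations.
\end{proof}

For a triangulated surface of fixed genus, $m=O(n)$. If also $n\ge p^2$, as for the finest mesh in \cite{src}, the bound is $\widetilde O(np^2T/\varepsilon)$. It then exceeds the $O(npT)$ cost of applying {\tt sLORETA} by a factor $p/\varepsilon$ and logarithms.

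\subsection{Comparison with {\tt VPAL}}\label{sec:comp}

A simple example shows that the solvers of \cite{src} admit no such guarantee.

\begin{proposition}\label{prop:vpal}
Take any mesh, $\LL=\one^\top/\sqrt n$, $T$ divisible by four, $\lambda\ge10T$ and $\mu>0$. Let $b_t=0$ for $t\le T/4$ and $b_t=1$ afterwards.
\begin{enumerate}
\item Started at zero, {\tt VPAL} has $f(\X)>2f^*$ during its first $T/4$ gradient steps. This holds for every penalty parameter, step size rule and conjugate gradient formula.
\item If {\tt VPAL$_{\tt W}$} solves windows of at most $T/4$ time points exactly, then $f(\X)\ge(4\lambda^2/T^2)f^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
The constant source $\x_t=\one/\sqrt n$ shows that $f^*\le T/8$. The gradient used by {\tt VPAL} couples only adjacent time points. Its shrinkage and multiplier updates act columnwise and preserve zero. Hence $\x_1=0$ during the first $T/4$ steps.

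If $\x_1=0$ and $f(\X)\le T/4$, then $\|\x_t\|_2\le\sqrt T\|\X\D_1\|_\fro\le T/\lambda\le0.1$ for all $t$. The data term is then at least $\frac{3T}8(0.9)^2>T/4$, a contradiction. This proves the first claim.

The first and last windows have optimal value zero, so {\tt VPAL$_{\tt W}$} returns $\LL\x_1=0$ and $\LL\x_T=1$. Thus $\|\X\D_1\|_\fro^2\ge1/T$ and $f(\X)\ge\lambda^2/(2T)$, which proves the second.
\end{proof}

Each gradient step costs $\Omega(nT)$ operations, so {\tt VPAL} needs $\Omega(nT^2)$ operations on this example. The proposition does not apply to {\tt ADMM} with exact Sylvester solves.

\section{Discussion}\label{sec:disc}

Our results concern optimization accuracy. They do not say that the minimizer of \eqref{eq:f} is close to the true brain activity. Also, the first bound in \eqref{eq:growth} does not control errors that are constant in time and lie in the null space of $\LL$.

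The bounds are asymptotic and their constants are large. We have not run numerical experiments, and we do not claim that {\tt MTD} is faster than {\tt VPAL} on the data sets of \cite{src}. Rounding errors are not analyzed. In Theorem~\ref{thm:seq}, the cost is an average over the recording, and the guarantee concerns the whole trajectory rather than its newest column alone.

The proofs use that $\LL$ and $\D_2$ are constant in time, since this is what makes them commute with the expansion. They use no other property of the lead field. Theorems~\ref{thm:rounds} and~\ref{thm:seq} therefore apply to any linear dynamic inverse problem of the form \eqref{eq:f}.

\section{Conclusions \& Outlook}\label{sec:concl}

At fixed relative accuracy, the generalized elastic net reduces to a polylogarithmic number of rounds of independent problems for single time points. With graph total variation and a fixed number of electrodes, its total cost is nearly linear in the mesh size and the recording length.

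Three questions remain. The first is whether the factor $1/\varepsilon$ can be replaced by a power of $\log(1/\varepsilon)$ while the cost stays nearly linear in $T$. The second is whether $np^2$ can be reduced to $np$. The third is whether a similar decoupling exists when the lead field changes during the recording.

\begin{thebibliography}{99}
\bibitem{bpx} J.~H. Bramble, J.~E. Pasciak and J. Xu. Parallel multilevel preconditioners. \emph{Math. Comp.} 55 (1990), 1--22.
\bibitem{bubeck} S. Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.} 8 (2015), 231--357.
\bibitem{cp} A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40 (2011), 120--145.
\bibitem{ckl} L. Chen, R. Kyng, Y.~P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{FOCS}, 2022.
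\bibitem{cmmp} H.~H. Chin, A. Madry, G.~L. Miller and R. Peng. Runtime guarantees for regression problems. \emph{ITCS}, 2013.
\bibitem{cr} M. Chung and R.~A. Renaut. A variable projection method for large-scale inverse problems with $\ell_1$ regularization. \emph{Appl. Numer. Math.} 192 (2023), 297--318.
\bibitem{ghs} U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets gradient descent. \emph{ALT}, 2020.
\bibitem{glsw} G. Goel, Y. Lin, H. Sun and A. Wierman. Beyond online balanced descent: an optimal algorithm for smoothed online optimization. \emph{NeurIPS}, 2019.
\bibitem{jllo} M. Jacobs, F. L\'eger, W. Li and S. Osher. Solving large-scale optimization problems with a convergence rate independent of grid size. \emph{SIAM J. Numer. Anal.} 57 (2019), 1100--1123.
\bibitem{jt} A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. \emph{NeurIPS}, 2023.
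\bibitem{jnv1} J. Jauhiainen, Y. Nabou and T. Valkonen. Dynamic inverse problems: online regularisation theory. arXiv:2605.26022, 2026.
\bibitem{jnv2} J. Jauhiainen, Y. Nabou and T. Valkonen. Dynamic inverse problems: single-loop online algorithms. arXiv:2606.10951, 2026.
\bibitem{mt} Y. Malitsky and M.~K. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. \emph{SIAM J. Optim.} 30 (2020), 1451--1472.
\bibitem{sloreta} R.~D. Pascual-Marqui. Standardized low-resolution brain electromagnetic tomography (sLORETA): technical details. \emph{Methods Find. Exp. Clin. Pharmacol.} 24, Suppl. D (2002), 5--12.
\bibitem{peng} R. Peng. Approximate undirected maximum flows in $O(m\polylog(n))$ time. \emph{SODA}, 2016.
\bibitem{rst} H. R\"acke, C. Shah and H. T\"aubig. Computing cut-based hierarchical decompositions in almost linear time. \emph{SODA}, 2014.
\bibitem{sh13} J. Sherman. Nearly maximum flows in nearly linear time. \emph{FOCS}, 2013.
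\bibitem{sh17} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \emph{STOC}, 2017.
\bibitem{src} J.~M. Solomon, R.~A. Renaut and M. Chung. Fast $\ell_1$-regularized EEG source localization using variable projection. arXiv:2502.20304, 2025.
\bibitem{vaidya} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.} 73 (1996), 291--341.
\end{thebibliography}

\appendix
\section{Derivations}

\subsection{{\tt MTD} Update in the Edge Representation}\label{app:frame}

For \eqref{eq:edge}, both the constraints and the objective in line~\ref{ln:prox} separate over $I$. With $\X=\X_0+\cS\z_{k-1}$, the linear term in $\h_I$ has coefficient
\[
\mathbf G_k\phi_I=\LL^\top(\LL\X-\B)\phi_I+\lambda^2\X\D_1\D_1^\top\phi_I .
\]
The second summand vanishes on the top level, which is the only level with $\gamma_I=0$. Completing squares and dividing by $\nu\omega_I$ gives the first two terms of \eqref{eq:frame}.

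It remains to eliminate each pair $a^\pm$, subject to $a^+-a^-=s$. Let $r^\pm$ be the corresponding entries of $\br_k$, and put $\tilde a^\pm=a^\pm_{k-1}e^{-r^\pm/32}$ and $b=2\sqrt{\tilde a^+\tilde a^-}$. By Lagrange duality, the minimum over the pair equals, up to a constant,
\[
32\max_u\{us-\tilde a^+e^u-\tilde a^-e^{-u}\}
=32\Big(s\arsinh\frac sb-\sqrt{s^2+b^2}-\frac s2\ln\frac{\tilde a^+}{\tilde a^-}\Big).
\]
The minimizing pair is $a^\pm=\frac12(\sqrt{s^2+b^2}\pm s)$. Substituting $s=\mu\omega_I(\D_2\h_I)_e$ gives the last term of \eqref{eq:frame}.

\subsection{{\tt MTD} Update in the Patch Representation}\label{app:inner}

Fix $I$, and let $\boldsymbol\eta$ and $\beta$ be the changes in $\ba_I$ and $v_I$ during line~\ref{ln:prox}. By \eqref{eq:patchrep}, their contribution to $\|\z-\z_{k-1}\|_M^2$ is $\|\CC_0\boldsymbol\eta+\beta\bc_0\|_2^2$ plus a nonnegative diagonal quadratic form in $\boldsymbol\eta$. Here $\bc_0$ and the columns of $\CC_0$ are, respectively,
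\[
\begin{bmatrix}\sqrt{\nu\omega_I}\,\LL\one\\ \sqrt{2\kappa\nu\gamma_In}\end{bmatrix}
\qquad\text{and}\qquad
\pm\frac{\sqrt{\nu\omega_I}}{\pi_{I,P}}\begin{bmatrix}\LL\one_P\\0\end{bmatrix}.
\]
All vectors $\LL\one_P$ can be precomputed in $\widetilde O(np)$ operations.

If $\bc_0=0$, the objective does not depend on $\beta$. Otherwise we minimize over $\beta$ in closed form. In either case, we are left with
\begin{equation}\label{eq:inner}
\min_{\boldsymbol\eta}\ \tfrac12\|\CC\boldsymbol\eta\|_2^2+\sum_i\varphi_i(\eta_i),
\end{equation}
where $\CC$ is $\CC_0$ projected orthogonally to $\bc_0$. Each $\varphi_i$ is the sum of an entropy term and a convex quadratic on an interval. It is $16/\Lambda$-strongly convex, because the entries of $\ba$ are at most $2\Lambda$.

\emph{The dual problem.} For $\bu\in\R^{p+1}$, put
\[
J(\bu)=\tfrac12\|\bu\|_2^2-\min_{\boldsymbol\eta}\Big\{\ip{\bu}{\CC\boldsymbol\eta}+\sum_i\varphi_i(\eta_i)\Big\}.
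\]
The inner minimizer $\boldsymbol\eta(\bu)$ is found coordinatewise, using Lambert's function or $\exp$, followed by clipping. Thus $J(\bu)$ and $\nabla J(\bu)=\bu-\CC\boldsymbol\eta(\bu)$ cost $\widetilde O(np)$ operations.

The function $J$ is convex, and its gradient has Lipschitz constant $\ell=1+\Lambda\|\CC\|_\fro^2/16$. Since $\omega_I\ge1/T$, $\per(P)\ge1$ and $F\le\|\B\|_\fro^2$, the number $\ell$ is bounded by a polynomial in $n$, $T$ and $\chi$.

The minimizer of $J$ is $\CC\boldsymbol\eta$ for the exact solution of \eqref{eq:inner}. Its norm is at most the $M$-seminorm of the exact step. This is at most $4\sqrt{\vartheta F}$, by Theorem~\ref{thm:stage} applied to the run in which the current step and all later steps are exact.

\emph{The required accuracy.} For any $\bu$, the point $\boldsymbol\eta(\bu)$ exactly minimizes \eqref{eq:inner} with $\ip{\nabla J(\bu)}{\CC\boldsymbol\eta}$ added. Since $\|\CC\boldsymbol\eta\|_2\le\|\CC_0\boldsymbol\eta+\beta\bc_0\|_2$, the Cauchy--Schwarz inequality over $I$ shows that line~\ref{ln:prox} is solved to tolerance $\zeta$ once every part satisfies
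\begin{equation}\label{eq:tol}
\|\nabla J(\bu)\|_2^2\le\frac{\zeta^2}{4T}=\frac{\vartheta F}{16K^2T}.
\end{equation}

Vaidya's method \cite{vaidya}, \cite[Section~2.3]{bubeck} minimizes a convex function on a cube in $\R^d$ to within $\tau$ times its range. It uses $O(d\log(2d/\tau))$ evaluations of the function and its gradient, and $d^4\polylog(2d/\tau)$ further operations. Apply it to $J$ on the cube $\|\bu\|_\infty\le4\sqrt{\vartheta F}$. This cube contains the minimizer, and the range of $J$ on it is at most $32\ell(p+1)\vartheta F$. Since $\|\nabla J\|_2^2\le2\ell(J-\min J)$, the choice
\[
\tau^{-1}=1024\,\ell^2(p+1)K^2T
\]
ensures \eqref{eq:tol}. The cost is $\widetilde O(np^2+p^4)$ operations for each $I$, as used in Theorem~\ref{thm:work}.

\end{document}
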